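\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}{Note}

\newcommand{\qzero}{${\cal Q}_0$}
\newcommand{\qzerou}{${\cal Q}^{\rm u}_{0}$}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\ps}{\mathsf{s}}
\newcommand{\pt}{\mathsf{t}}
\newcommand{\ph}{\mathsf{h}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\thunk}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The Classical Partial Lambda Calculus Has No\\
Finite Equational Presentation by Sound Rules}
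\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equations between pure lambda terms that hold in Andrews' type
theory {\qzero} follow from two schemas by substitution of equals.  We
show that no finite number of schemas does the same for {\qzerou},
Farmer's version of {\qzero} with undefinedness.  More generally, we
give a sequence of valid equations of the classical partial lambda
calculus of which any finite set of sound equational rules derives only
finitely many.  Here a rule is sound if it preserves validity in every
Henkin-style model of the calculus.  The theorem holds with and without
types.  With presentations understood in this sense, it proves Moggi's
1988 conjecture that the classical partial lambda calculus has no
equational presentation.  The proof also shows that the equations of
extensional partial combinatory algebras have no finite basis.  In the
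typed case the soundness requirement is essential: there is a finite
complete system whose rules preserve validity in the general models of
the whole of {\qzerou}.
\end{abstract}

\section{Introduction}

Church's type theory~\cite{Church40} can be founded on equality.
Andrews' formulation {\qzero}~\cite{Andrews02} has a single rule of
inference, the substitution of equals for equals.  Moreover, its pure
lambda fragment can be developed with no logic at all.  By a theorem of
Friedman~\cite{Friedman75}, an equation between pure lambda terms over
the type of individuals is valid iff it follows from the schemas
$\beta$ and $\eta$.  Curry showed that even bound variables are
dispensable: finitely many equations between combinators generate
$\beta\eta$-equality~\cite[\S7.3]{Barendregt84}.

Farmer's {\qzerou}~\cite{Farmer08} adapts {\qzero} to partial functions
and undefined terms.  Equality is replaced in the substitution rule by
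\emph{quasi-equality} $M\simeq N$, which holds when $M$ and $N$ are both
undefined or have the same value.  Modus ponens becomes a second
primitive rule, because conditions of definedness have to be
discharged.  This raises a basic question.  Is logic really needed in
order to calculate with partial functions of higher type, or would a
better choice of equations be enough?

There is reason to hope for the latter, since both a definedness
assertion and an equation with definedness conditions can be written as
single equations.  Moggi~\cite{Moggi88} found an equational presentation
of the \emph{intuitionistic} lambda calculus of partial functions.  He
also showed that the \emph{classical} calculus, in which every term is
either defined or undefined, is a different one, and he conjectured that
it has no equational presentation.  The classical calculus is the one
used in ordinary mathematics and in {\qzerou}.  As far as we know, the
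conjecture has remained open.

We take an \emph{equational presentation} to be a finite set of
schematic rules whose premises and conclusions are equations, each rule
preserving validity in every model of the calculus.  Rules may involve
binders, substitution, freshness conditions, and definedness
conditions.  We prove the following.
\begin{enumerate}
\item Neither the untyped nor the simply typed classical calculus has an
  equational presentation.  There are valid equations
  $\TV_1,\TV_2,\ldots$ of which any finite set of sound rules derives
  only finitely many (Theorem~\ref{thm:main}).
\item The equations valid in all extensional partial combinatory
  algebras do not follow from any one first-order sentence that is true
  in all subalgebras of such algebras.  In particular, Curry's axioms
  have no partial counterpart (Theorem~\ref{thm:pca}).
\item The typed calculus does have a finite complete set of rules if
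  they are required to preserve validity only in the general models of
  {\qzerou} (Theorem~\ref{thm:complete}).
\end{enumerate}

The closest earlier results, apart from Moggi's, are positive and
concern other settings.  Robinson~\cite{Robinson89} gave a complete set
of rules for quasi-equality between first-order terms.
Riecke~\cite{Riecke90} gave a complete and decidable proof system for
the typed equations of the continuous call-by-value model.  Dougherty
and Subrahmanyam~\cite{DS00} proved that $\beta\eta$-equality is
complete for sets when sum types are added, and
Scherer~\cite{Scherer17} extended this to the empty type.  Partial
functions can be coded with sums, but the resulting calculations use a
case construct that the partial lambda calculus lacks.

The equation $\TV_n$ is a form of Andrews' first axiom, which says that
a predicate true of $T$ and $F$ is true of all truth values.  We state
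it for a definable set of ``truth values'' whose type has order about
$2n$.  Its natural proof descends through the orders, alternating
extensionality with case analysis.  We construct a semantics that has an
extra truth value at the top order.  This semantics is not extensional,
but each failure of extensionality can be repaired by admitting extra
values one level further down.  In a limit over $n$ the repairs never
reach the bottom, and we obtain a genuine classical model.  It follows
that any fixed sound rule is respected by the $n$th semantics for large
$n$.

Sections~\ref{sec:syntax} and~\ref{sec:semantics} give the syntax and
semantics of the calculus.  Section~\ref{sec:defs} introduces the
equations $\TV_n$, and section~\ref{sec:systems} defines proof systems.
The auxiliary semantics is built in section~\ref{sec:degrees}, and its
main property is proved in section~\ref{sec:meta}.
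Sections~\ref{sec:incomplete} and~\ref{sec:complete} contain the
incompleteness and completeness theorems, and
section~\ref{sec:conclusion} concludes.

\section{Syntax}\label{sec:syntax}

There are denumerably many variables $x$ and nonlogical constants $c$.
The \emph{terms} are given by
\[M,N ::= x \mid c \mid \bot \mid MN \mid \lambda x.M.\]
Variables, constants, and abstractions are \emph{values}; $\bot$ is not
a value.  Terms that differ in the names of bound variables are
identified, and $M[N/x]$ denotes capture-avoiding substitution.  An
\emph{equation} has the form $M\simeq N$.

The \emph{types} are generated from $\iota$ by forming $(\alpha\beta)$,
the type of partial functions from $\beta$ to $\alpha$.  In a
\emph{typed term} each variable, constant, and occurrence of $\bot$ has
a type, and the usual typing conditions hold.  The two sides of a typed
equation have the same type.  \emph{Erasure} removes the types, keeping
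distinct symbols distinct.

\begin{note}[Relation to {\qzerou}]
Read $\bot_\alpha$ as the canonical undefined wff of~\cite{Farmer08}.
Then typed terms and typed equations are wffs of {\qzerou}.  We call
them its \emph{pure fragment}.\done
\end{note}

\section{Semantics}\label{sec:semantics}

An \emph{untyped model} is a nonempty set $\sD$ with an interpretation
of the constants in $\sD$ and a partial binary operation $\cdot$.  The
operation must be \emph{extensional}: if $f\cdot d\simeq g\cdot d$ for
all $d$, then $f=g$.  There must also be a partial valuation $\sV$ such
that, for every assignment $\varphi$ of elements to the variables:
\begin{itemize}
\item[(a)] $\sV_\varphi(x)=\varphi(x)$, and $\sV_\varphi(c)$ is the
  interpretation of $c$.
\item[(b)] $\sV_\varphi(\bot)$ is undefined.
\item[(c)] $\sV_\varphi(MN)\simeq\sV_\varphi(M)\cdot\sV_\varphi(N)$,
  the right side being undefined if either factor is.
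\item[(d)] $\sV_\varphi(\lambda x.M)$ is defined, and
  $\sV_\varphi(\lambda x.M)\cdot d\simeq\sV_{(\varphi:x/d)}(M)$ for all
  $d$.
\end{itemize}
A \emph{typed model} has a nonempty domain $\sD_\alpha$ for each type,
where $\sD_{\alpha\beta}$ is some set of partial functions from
$\sD_\beta$ to $\sD_\alpha$, and it satisfies (a)--(d) for typed terms.
It is \emph{full} if each $\sD_{\alpha\beta}$ contains all such
functions.  $M\simeq N$ is \emph{valid} in a model if
$\sV_\varphi(M)\simeq\sV_\varphi(N)$ for all $\varphi$.

\begin{proposition}\label{prop:erase}
For each untyped model there is a typed model in which a typed equation
is valid iff its erasure is valid in the untyped model.
\end{proposition}

\begin{proof}
Define domains and bijections $j_\alpha:\sD\to\sD_\alpha$ by induction.
Let $j_\iota$ be the identity, and let $j_{\alpha\beta}(f)$ be the
partial function $j_\beta(d)\mapsto j_\alpha(f\cdot d)$.  This map is
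injective by extensionality; let $\sD_{\alpha\beta}$ be its range.
Transport the valuation along the $j_\alpha$.
\end{proof}

Farmer~\cite{Farmer08} proves that a formula is a theorem of {\qzerou}
iff it is valid in all general models for {\qzerou}.  Each general model
restricts to a typed model, and each full typed model arises in this
way.

\begin{proposition}\label{prop:friedman}
A typed equation is a theorem of {\qzerou} iff it is valid in all typed
models.
\end{proposition}

\begin{proof}
It suffices to pass from validity in all full models to validity in an
arbitrary typed model $\{\sD_\alpha\}$.  We use Friedman's
argument~\cite{Friedman75}.  Let $\{\sD'_\alpha\}$ be full with
$\sD'_\iota=\sD_\iota$.  Relate each individual to itself.  Relate
$f'\in\sD'_{\alpha\beta}$ to $f\in\sD_{\alpha\beta}$ if, on related
arguments, they are both undefined or have related values.  By induction
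on types, the relation is a partial function from $\sD'_\alpha$ onto
$\sD_\alpha$.  So the constants and any assignment can be lifted to the
full model.  By induction on terms, the two values of a term are then
both undefined or related.  Hence an equation valid in the full model is
valid in the given one.
\end{proof}

\section{Definitions and Abbreviations}\label{sec:defs}

With $d$ a fresh variable, put
\[I=\lambda x.x,\qquad M;N=(\lambda d.N)M,\qquad
  \thunk{M}=\lambda d.M.\]
Thus $M;N$ is quasi-equal to $N$ if $M$ is defined, and is undefined
otherwise.  The semicolon associates to the right and binds less tightly
than application.  We define closed terms by simultaneous recursion,
starting from $T_{-1}=I$:
\begin{align*}
U_0&=\lambda y.I, & R_0&=\lambda x.\lambda y.(xI;I),\\
U_{k+1}&=\lambda y.(R_ky;I), &
  R_{k+1}&=\lambda x.\bigl(xG_k;\lambda y.(x(R_ky);I)\bigr),\\
T_i&=U_{2i+1}, & F_i&=\lambda y.(R_{2i}\,y\,T_{i-1};I),\\
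G_{2i}&=U_{2i}, & G_{2i+1}&=F_i.
\end{align*}
The \emph{truth values equation} $\TV_n$ is
\[gT_n;\ gF_n;\ g(R_{2n+1}x);\ I\quad\simeq\quad
  gT_n;\ gF_n;\ R_{2n+1}x;\ I.\]
It says that a function $g$ defined at $T_n$ and $F_n$ is defined on the
whole range of $R_{2n+1}$.

All these terms can be typed.  Let $\upsilon=\tau_{-1}=(\iota\iota)$ and
$\tau_k=(\upsilon\tau_{k-1})$.  Give $I$ the type $\upsilon$, give $U_k$
and $G_k$ the type $\tau_k$, and give $R_k$ the type $(\tau_k\tau_k)$.
In $\TV_n$, the variables $x$ and $g$ have types $\tau_{2n+1}$ and
$\tau_{2n+2}$.

\begin{proposition}\label{prop:valid}
$\TV_n$ is valid in every model, typed or untyped.
\end{proposition}

\begin{proof}
Identify closed terms with their values, and let $X_k$ be the range of
$R_k$.  We show by induction on $k$ that $R_k$ fixes each member of
$X_k$ and that:
\begin{enumerate}
\item $X_{2i}$ consists of $U_{2i}$, which is defined at $T_{i-1}$, and
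  at most one other element, which is undefined at $T_{i-1}$.
\item $X_{2i+1}=\{T_i,F_i\}$.
\end{enumerate}
The second statement gives the proposition.  The case $k=0$ holds
because $R_0x$ is $U_0$ if $xI$ is defined and is the empty function
otherwise.

Assume the claims for $k$, so that $G_k\in X_k$.  Call $f$ a \emph{test}
if $fy\simeq(f(R_ky);I)$ for all $y$.  By extensionality, a test is
determined by the set of members of $X_k$ at which it is defined.  Now
$R_{k+1}x$ is defined iff $xG_k$ is, and then it is the test defined at
the same members of $X_k$ as $x$.  So $X_{k+1}$ is the set of tests
defined at $G_k$, and $R_{k+1}$ fixes them.  One of them is $U_{k+1}$,
which is defined on all of $X_k$.

If $k=2i$, then $F_i$ is the test defined at $U_{2i}$ and at no other
member of $X_k$.  As $X_k$ has at most two members,
$X_{k+1}=\{T_i,F_i\}$.  If $k=2i+1$, every member of $X_{k+1}$ is
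defined at $F_i$, and so is determined by whether it is defined at
$T_i$.
\end{proof}

\begin{note}[Variants]\label{note:variants}
This proof does not use $\bot$, and it needs extensionality only for
values of abstractions, to which the tests may be restricted.  So
$\TV_n$ is also valid in the versions of the calculus without $\bot$ or
without $\eta$.  Those versions have more models, and hence fewer sound
rules.  Theorem~\ref{thm:main} therefore applies to them as well.\done
\end{note}

\section{Proof Systems}\label{sec:systems}

A \emph{schematic term} is formed like a term without constants, but it
may also contain expressions $Z(S_1,\ldots,S_r)$, where $Z$ is a
\emph{metavariable} of arity $r\ge0$ and the $S_j$ are schematic terms.
A \emph{rule} has finitely many premises and one conclusion, all
equations between schematic terms.  An \emph{axiom schema} is a rule
with no premises.

To form an \emph{instance} of a rule, choose for each metavariable $Z$
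of arity $r$ a term $M_Z$ and distinct variables $x_1,\ldots,x_r$.  The
other free variables of the terms $M_Z$ are the \emph{parameters}.
Rename the variables of the rule injectively so that none is a
parameter.  Then, from the inside out, replace each $Z(S_1,\ldots,S_r)$
by $M_Z[S_1/x_1,\ldots,S_r/x_r]$.  A metavariable thus depends on a
variable of the rule only through its displayed arguments, which is how
freshness conditions are expressed.  The \emph{generic instance} is the
one with
\[M_Z=c_Z\thunk{x_1}\cdots\thunk{x_r}I\]
for distinct constants $c_Z$.

A rule is \emph{sound} if, for each instance and each untyped model in
which the premises are valid, the conclusion is valid too.  A
\emph{typed rule} is a well-typed rule whose symbols, including the
metavariables, carry types.  Its instances are the well-typed ones, and
its soundness refers to typed models.  A set of typed rules is called
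\emph{finite} if it has finitely many erasures up to renaming.  So a
schema that is asserted at all types, or at any selection of types,
counts once.  An equation is \emph{derivable} from a set of rules if it
lies in the least set of equations closed under their instances.

\begin{note}[Scope of the Definition]\label{note:scope}
The assertion $M\dn$ that $M$ is defined is expressed by
$M;I\simeq I$.  The conditional equation
$A_1\dn\wedge\cdots\wedge A_m\dn\supset M\simeq N$ is expressed by
$A;M\simeq A;N$, where $A$ is $A_1;\cdots;A_m$.  Rules may therefore
carry arbitrary lists of definedness hypotheses.  For example, the
beta-reduction schema A4 of {\qzerou} becomes
\[Z';(\lambda x.Z(x))Z'\ \simeq\ Z';Z(Z').\]
Reflexivity, symmetry, transitivity, and congruence for application are
sound rules.  So are
\[\frac{Z(x)\simeq Z'(x)}{\lambda x.Z(x)\simeq\lambda x.Z'(x)}\qquad
  \frac{Z(x)\simeq Z'(x)}{Z'';Z(Z'')\simeq Z'';Z'(Z'')}\]
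and
\[\frac{Z'';I\simeq I\qquad Z'';Z\simeq Z'';Z'}{Z\simeq Z'}.\]
We call these seven the \emph{structural rules}.  They yield Farmer's
rule R1 (quasi-equality substitution) for equations, the substitution of
defined terms for variables, and the use of his rule R2 (modus ponens)
to discharge a definedness condition.\done
\end{note}

\section{Degrees of Definedness}\label{sec:degrees}

Fix $n\ge1$ in this section and the next.  Let $\sO$ be the Heyting
algebra of open subsets of the Cantor space $2^\omega$, with operations
$0,1,\wedge,\vee,\Rightarrow,\neg$.  We enlarge the untyped language by
new values, called \emph{probes}:
\begin{itemize}
\item $\ps^i_a$ for $0\le i\le n$ and $a\in\sO$.
\item $\pt^i_a$ for $0\le i\le n$, where $a\in\{0,1\}$ if $i=0$, $a$ is
  clopen if $0<i<n$, and $a\in\sO$ if $i=n$.
\item $\ph$.
\end{itemize}
The terms of the enlarged language are \emph{$n$-terms}.  Nonlogical
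constants are treated here as further variables, so a closed $n$-term
contains none.  For $1\le L\le n$, an expression is \emph{$L$-plain} if
each $\pt^i_a$ in it with $i<L$ has $a\in\{0,1\}$.  This condition
becomes weaker as $L$ decreases.

Let $N^\circ$ be $N$ if $N$ is a value, and $\lambda x.Nx$ with $x$
fresh otherwise.  This operation commutes with the substitution of
values for variables.  A \emph{stack} $\pi$ is a finite sequence of
closed values, and $\varepsilon$ is the empty stack.  A \emph{query} is
a pair $Q=(M,\pi)$ with $M$ a closed $n$-term.  We shall give it a
\emph{degree} $|Q|=|M,\pi|\in\sO$, which measures the definedness of $M$
applied in turn to the members of $\pi$.  We write $|M|$ for
$|M,\varepsilon|$.  The degrees are to satisfy these equations, where
$V$ is a closed value:
\begin{align*}
&\text{D1} & |V|&=1,\qquad |\bot,\pi|=0,\\
&\text{D2} & |MN,\pi|&=|N|\wedge|M,N^\circ\pi|,\\
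&\text{D3} & |\lambda x.M,V\pi|&=|M[V/x],\pi|,\\
&\text{D4} & |\ps^0_a,V\pi|&=a,\\
&\text{D5} & |\pt^0_a,V\pi|&=a\vee|V,I|,\\
&\text{D6} & |\ps^{i+1}_a,V\pi|&=|V,\ps^i_1|\wedge
   \bigl(|V,\ps^i_0|\Rightarrow a\bigr),\\
&\text{D7} & |\pt^{i+1}_a,V\pi|&=|V,\pt^i_0|\wedge
   \bigl(a\vee|V,\pt^i_1|\bigr),\\
&\text{D8} & |\ph,V\pi|&=|V,\ps^n_1|\wedge
   \bigl(|V,\ps^n_0|\vee\neg|V,\ps^n_0|\bigr).
\end{align*}
Exactly one equation applies to each query.  The queries on its right
side are the \emph{children} of that query, except that
$(\pt^0_1,V\pi)$ has no children.  The \emph{height} of a query is the
height, finite or infinite, of its tree of descendants.  Define $|Q|$ by
recursion from D1--D8 if $Q$ has finite height, and let $|Q|=0$
otherwise.  Also let $|Q|_0=0$, and obtain $|Q|_{k+1}$ by using
$|\cdot|_k$ on the right side of the equation for $Q$.

Write $Q\sqsubseteq Q'$ if the two queries differ only in subscripts of
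probes and $Q'$ has $\pt^0_0$ wherever $Q$ has.  Each child of $Q$ is
then $\sqsubseteq$ a child of $Q'$, so the height of $Q$ is at most that
of $Q'$.  In particular, the only subscripts that affect height are
those of $\pt^0$.

\begin{lemma}\label{lem:degree}
\mbox{}
\begin{enumerate}
\item {\rm D1--D8} hold for all queries.  Moreover, $|Q|_k=|Q|$ if the
  height of $Q$ is infinite or less than $k$.
\item $|M,\pi\pi'|\le|M,\pi|$.  If $\pi\ne\varepsilon$ or $|M|=1$, then
  $|M^\circ,\pi|=|M,\pi|$.
\item Let $f$ be a homeomorphism from $2^\omega$ onto a clopen set $C$,
  and let $f^*Q$ result from $Q$ by replacing each subscript $a$ with
  $f^{-1}(a)$.  Then $|f^*Q|=f^{-1}(|Q|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For finite heights this is immediate.  In D6--D8 the second child is
$\sqsubseteq$ the first.  So a query of infinite height has a child of
infinite height whose degree is the right side of the equation or a
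conjunct of it.  Both sides are therefore $0$.  The same observation
gives $|Q|_k=0$ by induction on $k$.

(2) We may assume that $(M,\pi\pi')$ has finite height, and we use
induction on it.  If $M$ is a value and $\pi=\varepsilon$, the right
side is $1$.  If $M$ is $\bot$, or $M$ is a probe and
$\pi\ne\varepsilon$, the two sides agree.  Otherwise apply D2 or D3.
The second claim follows from D1--D3.

(3) $f^{-1}$ is a homomorphism of Heyting algebras, and $f^*$ preserves
heights.
\end{proof}

Every nonempty clopen set $C$ is homeomorphic to $2^\omega$.  So part~3
implies \emph{locality}: if two queries differ only in subscripts, and
corresponding subscripts agree on $C$, then their degrees agree on $C$.

Write $M\sim_n N$ if $|M\theta,\pi|=|N\theta,\pi|$ for every stack $\pi$
and every substitution $\theta$ of closed values for the variables and
constants.

\begin{lemma}[Congruence]\label{lem:cong}
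$\sim_n$ is a congruence for application and abstraction, and
$(\lambda x.M)V\sim_n M[V/x]$ for every value $V$.
\end{lemma}

\begin{proof}
Let $V\sim_nV'$ be closed values.  Let $Q$ be a query in which a
variable $x$ is allowed to occur free, and write $Q[V]$ for $Q[V/x]$.
We claim that $|Q[V]|=|Q[V']|$.  If both heights are infinite, both
degrees are $0$.  So by symmetry we may use induction on the finite
height of $Q[V]$.  If the first component of $Q$ is not $x$, the same
equation applies to $Q[V]$ and $Q[V']$.  Their children have the forms
$Q_j[V]$ and $Q_j[V']$, and the induction hypothesis applies.  If
$Q=(x,\pi)$, apply the case just treated to $(V,\pi)$.  This gives
$|V,\pi[V]|=|V,\pi[V']|=|V',\pi[V']|$.

For closed $N\sim_nN'$ we have $N^\circ\sim_nN'^\circ$ by
Lemma~\ref{lem:degree}(2).  So the claim and D2 give congruence for
application.  The remaining statements follow from D1--D3.
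\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Suppose $M$ and $N$ contain no probes and $M\not\sim_nN$.  Then there
are $n$-plain $\theta$ and $\pi$ such that exactly one of
$|M\theta,\pi|$ and $|N\theta,\pi|$ is $1$.
\end{lemma}

\begin{proof}
By symmetry, let a point $\xi$ lie in $|M\theta,\pi|$ but not in
$|N\theta,\pi|$.  We may assume that $\theta$ takes the value $I$ on
symbols not occurring in $M$ or $N$.  Choose a clopen set $C$ with
$\xi\in C\subseteq|M\theta,\pi|$ that is contained in or disjoint from
each of the finitely many clopen subscripts in $\theta$ and $\pi$.  Take
$f$ as in Lemma~\ref{lem:degree}(3).  Then $f^*\theta$ and $f^*\pi$ are
as required.
\end{proof}

\begin{lemma}[Failure]\label{lem:fail}
The two sides of $\TV_n$ are not related by $\sim_n$.
\end{lemma}

\begin{proof}
Define by recursion on $k$ when a closed value $V$ \emph{codes
$a\in\sO$ at $k$}:
\begin{itemize}
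\item For $k=0$: $|V,W|=a$ for every closed value $W$.
\item For odd $k$: $|V,W|=a\vee c$ whenever $W$ codes $c$ at $k-1$.
\item For even $k>0$: $|V,W|=(c\Rightarrow a)$ whenever $W$ codes $c$ at
  $k-1$.
\end{itemize}
By D4--D7 and induction on $i$, $\ps^i_a$ codes $a$ at $2i$ and
$\pt^i_a$ codes $a$ at $2i+1$.  So D8 gives
\[|\ph,V|=a\vee\neg a\quad\text{if $V$ codes $a$ at $2n+1$.}\tag{$*$}\]

Note that $|M;N,\pi|=|M|\wedge|N,\pi|$.  We prove by induction on $k$:
\begin{enumerate}
\item $U_k$ codes $1$ at $k$, and if $k=2i+1$, then $F_i$ codes $0$ at
  $k$.
\item If $V$ codes $a$ at $k$, then $|R_kV|=1$ and $(R_kV)^\circ$ codes
  $a$ at $k$.
\end{enumerate}
For $k=0$ we have $|U_0,W|=1$, $|R_0V|=1$, and $|R_0V,W|=|V,I|=a$.
Assume the claims up to $k$, and let $W$ code $c$ at $k$.  Then
$|U_{k+1},W|=|R_kW|=1$.  If $k=2i$, then also
$|F_i,W|=|(R_kW)^\circ,T_{i-1}|=c$.  This proves (1) for $k+1$.  Next
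let $V$ code $a$ at $k+1$.  Then $|R_{k+1}V|=|V,G_k|$.  This is
$a\vee1$ for even $k$ and $0\Rightarrow a$ for odd $k$, and so it is
$1$.  Finally, $|R_{k+1}V,W|=|V,(R_kW)^\circ|=|V,W|$, which proves (2).

Let $b$ be the complement of a point, so that $\neg b=0$.  Substitute
$\ph$ for $g$ and $\pt^n_b$ for $x$ in $\TV_n$.  By $(*)$, (1), and (2),
the left side has degree $b\vee\neg b=b$, while the right side has
degree $1$.
\end{proof}

\section{Some Metatheorems}\label{sec:meta}

To obtain a classical model, we shall count a term as defined only when
its degree is $1$.  Write $V\equiv_LV'$ if, for every $L$-plain stack
$\pi$, we have $|V,\pi|=1$ iff $|V',\pi|=1$.  This relation discards
most of the information in the degrees.  The aim of this section is to
show that it still behaves like a congruence, at the cost of one level
of plainness.  Fix $L$ with $2\le L\le n$.

We let subscripts vary.  An \emph{$\ps$-indeterminate of level $i$},
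where $i\le n$, ranges over $\sO$ and may be used as a subscript of
$\ps^i$.  A \emph{$\pt$-indeterminate of level $i$}, where $i<n$, ranges
over $\{0,1\}$ and may be used as a subscript of $\pt^i$.  Let $Y$ be a
finite set of indeterminates.  A \emph{family} over $Y$ is an $L$-plain
query in which some subscripts have been replaced by appropriate members
of $Y$.  Each valuation $y$ of $Y$ turns a family $Q$ into an $L$-plain
query $Q(y)$.  We write $|Q|$ for the function $y\mapsto|Q(y)|$.  The
heights of the queries $Q(y)$ take only finitely many values, and the
largest is the \emph{height} of $Q$.

A \emph{switch} is an $\ps$-indeterminate of level less than $L$.  An
$\sO$-valued function $\Phi$ of the valuations of $Y$ is \emph{regular}
if
\[\Phi=P\wedge\bigwedge_{e\in Y\text{ a switch}}(\chi_e\vee e),\]
where $P$ and the $\chi_e$ satisfy these conditions:
\begin{enumerate}
\item $P$ does not depend on the switches.
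\item If $e$ has level $j$, then $\chi_e$ takes values in $\{0,1\}$,
  depends only on the $\pt$-indeterminates of level at most $j$, and is
  monotone in those of level $j$.
\end{enumerate}
Informally, only data of low level can determine whether a switch is
consulted.

The equations for degrees correspond to five operations on functions.
Below, $\Phi_0$ and $\Phi_1$ result from $\Phi$ by setting the
indeterminate $z$ to $0$ and $1$.  The letter $a$ stands for any
subscript, constant or indeterminate, that the indicated probe may have
in a family.
\[\begin{array}{lll}
\text{O1}&\Phi\wedge\Phi'\\
\text{O2}&a\vee\Phi&\text{for }\pt^0_a,\\
\text{O3}&\Phi_1\wedge(\Phi_0\Rightarrow a)&
 \text{for }\ps^{i+1}_a,\ z\text{ an $\ps$-indeterminate of level }i,\\
\text{O4}&\Phi_0\wedge(a\vee\Phi_1)&
 \text{for }\pt^{i+1}_a,\ z\text{ a $\pt$-indeterminate of level }i,\\
\text{O5}&\Phi_1\wedge(\Phi_0\vee\neg\Phi_0)&
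 \text{for }\ph,\ z\text{ an $\ps$-indeterminate of level }n.
\end{array}\]
Call a family \emph{terminal} if it falls under D1, under D4, or under
D5 with the constant subscript $1$.  The degree of any other family
either equals that of its \emph{child family} (D3) or comes from the
degrees of its child families by one of O1--O5.  For D2, D3, and D5, the
child families are those displayed in the equation.  For D6--D8 there is
a single child family over $Y\cup\{z\}$, with $z$ fresh, namely
$(V,\ps^i_z)$, $(V,\pt^i_z)$, or $(V,\ps^n_z)$.

If $Q$ has finite height, its child families have smaller height.
Indeed, every instance of a child family is $\sqsubseteq$ a child of an
instance of $Q$.  To see this, set $z$ to $1$ for D6 and D8, and set $a$
to $0$ for D5.

\begin{lemma}[Regularity]\label{lem:reg}
{\rm O1--O5} preserve regularity, and the degree of every family is
regular.
\end{lemma}

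\begin{proof}
O1 and O2 are handled by distributivity.  The new $\chi_e$ is
$\chi_e\wedge\chi'_e$ in the first case and $a\vee\chi_e$ in the second.

Consider O3 with $i<L$.  Then $z$ is a switch, and
$\Phi_0=\Phi_1\wedge\chi_z$.  Since $\chi_z$ takes values in $\{0,1\}$,
the result is $\Phi_1\wedge(\neg\chi_z\vee a)$.  If $a$ is not a switch,
absorb the last conjunct into $P$.  If it is, replace $\chi_a$ by
$\chi_a\wedge\neg\chi_z$.  This is permitted because $a$ has level
$i+1$, whereas $\chi_z$ depends only on levels at most $i$.

In O3 with $i\ge L$, and in O5, no switch is involved in the operation.
Write $\Phi=P\wedge\Theta$, where $\Theta$ is the conjunction over the
switches.  Then $\Theta$ does not depend on $z$.  By the identity
$\Theta\wedge((\Theta\wedge p)\Rightarrow q)=
\Theta\wedge(p\Rightarrow q)$, the two results are
\[P_1\wedge(P_0\Rightarrow a)\wedge\Theta\qquad\text{and}\qquad
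  P_1\wedge(P_0\vee\neg P_0)\wedge\Theta.\]

For O4, distributivity gives the new data
\[P_0\wedge(a\vee P_1)\qquad\text{and}\qquad
  (\chi_e)_0\wedge\bigl(a\vee(\chi_e)_1\bigr).\]
If $e$ has level at most $i$, then $(\chi_e)_0\le(\chi_e)_1$, so the
second expression is just $(\chi_e)_0$.  If $e$ has level greater than
$i$, then $i+1<L$.  Hence $a$ is $0$, $1$, or a $\pt$-indeterminate of
level $i+1$.  As $a$ occurs positively, condition~2 holds.

Terminal families have regular degrees.  So $y\mapsto|Q(y)|_k$ is
regular for every family $Q$, by induction on $k$.  For large $k$ this
function is $|Q|$, by Lemma~\ref{lem:degree}(1).
\end{proof}

\begin{theorem}[Context Theorem]\label{thm:context}
Let $V$ and $V'$ be closed $L$-plain values with $V\equiv_{L-1}V'$.  Let
$Q$ be an $L$-plain query in which a variable $x$ is allowed to occur
free.  Then $|Q[V]|=1$ iff $|Q[V']|=1$.
\end{theorem}

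\begin{proof}
Let $\approx$ be the least equivalence relation on the regular functions
over $Y$ such that
\[\Psi|_{e=u}\approx\Psi|_{e=0}\]
whenever $e\notin Y$ is a switch of level $L-1$, $\Psi$ is regular over
$Y\cup\{e\}$, and $u\in\sO$ is different from $1$.

\emph{Step 1: properties of $\approx$.}  The operations O1--O5 respect
$\approx$, because they preserve regularity over $Y\cup\{e\}$ and
commute with substitution for $e$.  Moreover, if $Y$ is empty and
$\Phi\approx\Phi'$, then $\Phi=1$ iff $\Phi'=1$.  For in that case
$\Psi=P\wedge(\chi_e\vee e)$ with $\chi_e\in\{0,1\}$, and each of
$\Psi|_{e=u}$ and $\Psi|_{e=0}$ is $1$ iff $P=\chi_e=1$.

\emph{Step 2: $|V,\pi|\approx|V',\pi|$ whenever $(V,\pi)$ is a family.}
Call these two regular functions $\Phi$ and $\Phi'$.  A \emph{pattern}
is a valuation of the $\pt$-indeterminates in $Y$ of level at most
$L-2$.  There are finitely many patterns.  A pattern $p$ is \emph{live}
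for $\Phi$ if the open set
\[u_p=\bigcup\{\Phi(y)\mid y\text{ extends }p\}\]
is $1$.

Suppose $p$ is live for $\Phi$.  Let $y_0$ extend $p$, and let
$\xi\in\Phi(y_0)$.  By compactness there are valuations
$y_1,\ldots,y_m$ extending $p$ and a partition of $2^\omega$ into
nonempty clopen sets $C_0,\ldots,C_m$ such that $\xi\in C_0$ and
$C_j\subseteq\Phi(y_j)$ for all $j$.  Form a stack $\pi^*$ from $\pi$ by
replacing each indeterminate $z$ with
\[\bigcup_{j\le m}\bigl(C_j\cap y_j(z)\bigr).\]
For a $\pt$-indeterminate this set is clopen, and it is $0$ or $1$ if
the level is at most $L-2$.  Thus $\pi^*$ is an $(L-1)$-plain stack.  By
locality, $|V,\pi^*|$ contains every $C_j$, and so it is $1$.  The
hypothesis gives $|V',\pi^*|=1$.  Locality on $C_0$ now gives
$\xi\in\Phi'(y_0)$.  Hence $\Phi\le\Phi'$ on the valuations extending
$p$, and $p$ is live for $\Phi'$.  By symmetry, $\Phi$ and $\Phi'$ have
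the same live patterns and agree on all valuations extending them.

Suppose instead that $p$ is not live.  Let $\chi(y)$ be $0$ if $y$
extends $p$ and $1$ otherwise.  Then $\Psi=\Phi\wedge(\chi\vee e)$ is
regular for a new switch $e$ of level $L-1$.  We have
$\Psi|_{e=u_p}=\Phi$, while $\Psi|_{e=0}$ is $\Phi$ changed to $0$ on
the valuations extending $p$.  Treat the patterns that are not live in
this way, one after another.  This connects $\Phi$ and $\Phi'$ by
$\approx$ to the same function.

\emph{Step 3: induction.}  We show that $|Q[V]|\approx|Q[V']|$ for every
family $Q$, with $x$ allowed free, such that $Q[V]$ has finite height.
We use induction on that height.  Suppose the first component of $Q$ is
not $x$.  If $Q[V]$ is terminal, the two degrees are equal.  Otherwise
they arise in the same way from the degrees of child families $Q_j[V]$
and $Q_j[V']$, and we use the induction hypothesis and Step~1.  If
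$Q=(x,\pi)$, apply the case just treated to $(V,\pi)$, and then use
Step~2:
\[|V,\pi[V]|\approx|V,\pi[V']|\approx|V',\pi[V']|.\]

Finally, let $Q$ be as in the theorem, and suppose $|Q[V]|=1$.  Then
$Q[V]$ has finite height.  Steps~3 and~1, with $Y$ empty, give
$|Q[V']|=1$.  The converse is symmetric.
\end{proof}

\section{Incompleteness}\label{sec:incomplete}

We now let $n$ vary.  Let $\sU$ be a nonprincipal ultrafilter on the
positive integers; ``almost all'' refers to $\sU$.  Consider sequences
whose $n$th member is a closed $n$-term, or a stack of closed $n$-term
values.  Such a sequence is \emph{bounded} if, for some fixed $j$, its
$n$th member is $(n-j)$-plain for almost all $n$.  Syntactic operations
act on sequences componentwise, and they preserve boundedness.  The
\emph{behavior} of a bounded sequence $M=(M_n)$ of terms is
\[\sB(M)=\{\pi\mid\pi=(\pi_n)\text{ is bounded and }
   |M_n,\pi_n|=1\text{ for almost all }n\}.\]
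By Lemma~\ref{lem:degree}(2), $\sB(M)$ is nonempty iff $|M_n|=1$ for
almost all $n$, and then $\sB(M)=\sB(M^\circ)$.  Let $\sM_\sU$ be the
set of nonempty behaviors.  For bounded sequences $V$ and $W$ of values,
put
\[\sB(V)\cdot\sB(W)=\{\pi\mid W\pi\in\sB(V)\}=\sB(VW)\]
if this set is nonempty, and leave the product undefined otherwise.

\begin{theorem}[Model Theorem]\label{thm:model}
With any interpretation of the constants, $\sM_\sU$ is an untyped model.
Suppose $\theta$ gives each variable and constant a bounded sequence of
values representing its value in $\sM_\sU$.  Then a term $M$ denotes
$\sB(M\theta)$ if this set is nonempty, and is undefined otherwise.
\end{theorem}

\begin{proof}
The product clearly depends on $V$ only through $\sB(V)$.  Suppose
$\sB(W)=\sB(W')$, and let $V$ and $\pi$ be bounded.  Choose $j$ so that
$V_n$, $\pi_n$, $W_n$, and $W'_n$ are $(n-j)$-plain for almost all $n$.
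Then $W_n\equiv_{n-j-1}W'_n$ for almost all $n$.  Otherwise,
distinguishing stacks would form a bounded sequence lying in just one of
the two behaviors.  Apply the Context Theorem with $L=n-j$ to the query
$(V_n,x\pi_n)$.  It shows that $W\pi\in\sB(V)$ iff $W'\pi\in\sB(V)$.  So
the product is well defined.

A bounded sequence of stacks is either empty for almost all $n$ or of
the form $W_n\pi_n$ for almost all $n$.  Sequences of the first kind
belong to every element of $\sM_\sU$.  A sequence of the second kind
belongs to $\sB(V)$ iff $\sB(V)\cdot\sB(W)$ is defined and contains
$\pi$.  Hence the product is extensional.

The proposed valuation satisfies (a) and (b).  By D2 and
Lemma~\ref{lem:degree}(2), $\sB(MN)$ is empty unless both $\sB(M)$ and
$\sB(N)$ are nonempty, in which case it is
$\{\pi\mid N^\circ\pi\in\sB(M)\}$.  This gives (c).  D1 and D3 give (d).
Finally, induction on terms, using (a)--(d) and extensionality, shows
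that the valuation does not depend on the choice of representatives.
\end{proof}

\begin{lemma}[Closure]\label{lem:closure}
Suppose the generic instance of a rule preserves validity in every
untyped model.  Then, for all but finitely many $n$, the relation
$\sim_n$ on terms without probes is closed under every instance of the
rule.
\end{lemma}

\begin{proof}
Suppose that, for infinitely many $n$, there is an instance whose
premises lie in $\sim_n$ and whose conclusion does not.  Let $\sU$
contain the set of these $n$.  Since $\sim_n$ is invariant under
permutations of the variables, we may assume that all these instances
use the same names for the variables of the rule.  By the Separation
Lemma, choose $n$-plain $\theta_n$ and $\pi_n$ that give degree $1$ to
exactly one side of the $n$th conclusion.

If the $n$th instance uses $M_Z$ and $x_1,\ldots,x_r$ for $Z$, put
\[C_{Z,n}=\lambda x_1.\cdots\lambda x_r.
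   \thunk{M_Z[x_1I/x_1,\ldots,x_rI/x_r]}.\]
This is a value whose free variables are parameters.  By the Congruence
Lemma, for all terms $N_1,\ldots,N_r$,
\[C_{Z,n}\thunk{N_1}\cdots\thunk{N_r}I\ \sim_n\
   M_Z[N_1/x_1,\ldots,N_r/x_r].\]
For a schematic term $S$ of the rule, let $S^{\rm g}$ be its generic
instance and $S^{(n)}$ its $n$th instance.  By induction on $S$,
replacing each $c_Z$ in $S^{\rm g}$ with $C_{Z,n}$ gives a term related
by $\sim_n$ to $S^{(n)}$.

Interpret $c_Z$ in $\sM_\sU$ by the behavior of the bounded sequence
$(C_{Z,n}\theta_n)$.  Represent any assignment to the variables of the
rule by bounded sequences.  Let $\eta_n$ use these sequences on the
variables of the rule and agree with $\theta_n$ on parameters and
constants.  By the Model Theorem, the denotation of $S^{\rm g}$ is given
by the behavior of $(S^{(n)}\eta_n)$.

The two sides of each premise therefore have the same behavior under
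every assignment.  So the generic premises are valid in $\sM_\sU$.  But
for $\eta_n=\theta_n$, the sequence $(\pi_n)$ lies in the behavior of
exactly one side of the conclusion.  So the generic conclusion is not
valid in $\sM_\sU$, contrary to the hypothesis.
\end{proof}

\begin{theorem}[Incompleteness Theorem]\label{thm:main}
The equations $\TV_n$ are valid in all models.  A finite set of sound
rules, typed or untyped, derives $\TV_n$ for only finitely many $n$.
\end{theorem}

\begin{proof}
Validity is Proposition~\ref{prop:valid}.  Take a finite set of sound
untyped rules.  By the Closure Lemma, for all sufficiently large $n$,
every derivable equation lies in $\sim_n$.  By the Failure Lemma,
$\TV_n$ does not.

Now take a finite set of sound typed rules.  The generic instance of
each can be typed.  By Proposition~\ref{prop:erase}, its erasure
preserves validity in every untyped model.  So the Closure Lemma applies
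to the finitely many erased rules.  A typed derivation erases to a
derivation from these rules, and we conclude as before.
\end{proof}

\begin{corollary}
Take a finite set of typed axiom schemas all of whose instances are
theorems of {\qzerou}, and add the structural rules.  For all
sufficiently large $n$, the equation $\TV_n$ is a theorem of {\qzerou}
that cannot be derived in this system.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:friedman}, the schemas are sound and each
$\TV_n$ is a theorem.  Apply Theorem~\ref{thm:main}.
\end{proof}

A \emph{partial combinatory algebra} (pca) is a set with a partial
application and elements $\mathbf K$ and $\mathbf S$ such that
$\mathbf Kxy\simeq x$, $\mathbf Sxy$ is defined, and
$\mathbf Sxyz\simeq xz(yz)$.  A \emph{subalgebra} is a subset that
contains $\mathbf K$ and $\mathbf S$ and is closed under defined
applications.  In first-order sentences we treat application as a
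ternary relation.

An untyped model is an extensional pca with
$\mathbf K=\lambda x.\lambda y.x$ and
$\mathbf S=\lambda x.\lambda y.\lambda z.xz(yz)$.  Conversely, an
extensional pca is a model for the terms without $\bot$.  A term $M$ is
interpreted there by the combinatory term $M^*$ obtained by eliminating
abstractions, from the inside out, with
\[\lambda x.x\mapsto\mathbf{SKK},\qquad
  \lambda x.y\mapsto\mathbf Ky,\qquad
  \lambda x.MN\mapsto\mathbf S(\lambda x.M)(\lambda x.N),\]
where $y$ is any atom other than $x$, including $\mathbf K$ and
$\mathbf S$.

\begin{theorem}[No Finite Combinatory Basis]\label{thm:pca}
Let $\sigma$ be a first-order sentence true in every subalgebra of every
extensional pca.  Then some pca satisfies $\sigma$ and violates a closed
equation that holds in all extensional pcas.  In particular, the
equations valid in all extensional pcas have no finite basis relative to
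the pca axioms.
\end{theorem}

\begin{proof}
Let $\sA_n$ consist of the closed terms without probes or constants that
have degree $1$, taken modulo $\sim_n$.  Let the product of the classes
of $M$ and $N$ be the class of $MN$ if $|MN|=1$, and undefined
otherwise.  Each class contains a value, and $|MN|=1$ implies
$|M|=|N|=1$.  So $\sA_n$ is a pca by the Congruence Lemma.

The map $(M_n)\mapsto\sB((M_n))$ sends the ultraproduct
$\prod_n\sA_n/\sU$ into $\sM_\sU$.  It preserves $\mathbf K$,
$\mathbf S$, products, and undefinedness of products.  It is injective
by the Separation Lemma.  So every nonprincipal ultraproduct of the
$\sA_n$ satisfies $\sigma$.  By {\L}o\'s's theorem, all but finitely
many $\sA_n$ satisfy $\sigma$.

Write $\TV_n$ as $M\simeq N$.  By Note~\ref{note:variants}, the closed
equation
\[(\lambda g.\lambda x.M)^*\simeq(\lambda g.\lambda x.N)^*\]
holds in every extensional pca.  By the Congruence Lemma, each
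elimination step above preserves the $\sim_n$-class of a term.  So the
equation fails in $\sA_n$ by the Failure Lemma.  The last claim follows
because valid equations remain valid in subalgebras.
\end{proof}

\section{Completeness with Fresh Variables}\label{sec:complete}

For axiom schemas, Proposition~\ref{prop:friedman} shows that it makes
no difference whether soundness refers to all typed models or only to
the general models of {\qzerou}.  For rules with premises it does.  By
definite description, a general model of {\qzerou} contains:
\begin{enumerate}
\item For each element, a function into $\sD_\upsilon$ that is defined
  only at that element.
\item A \emph{negation}, that is, a function of type
  $(\upsilon(\upsilon\upsilon))$ defined at $\thunk{\bot}$ and undefined
  at $\thunk{I}$.
\end{enumerate}
The pure fragment has no names for these functions, but a rule can reach
them through a fresh variable.

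\begin{theorem}[Completeness Theorem]\label{thm:complete}
There is a finite set of typed rules, each preserving validity in every
general model of {\qzerou}, that derives every typed equation without
constants that is a theorem of {\qzerou}.
\end{theorem}

\begin{proof}
We first give a complete calculus for formulas and then encode it in
equations.  A \emph{formula} is built by $\neg$ and $\wedge$ from atoms
$M\dn$, with $M$ a typed term without constants.  The connectives
$\supset$ and $\leftrightarrow$ are abbreviations.  The calculus has:
\begin{itemize}
\item[H1] Modus ponens and a finite complete set of propositional
  schemas.
\item[H2] $x\dn$, \ $(\lambda x.M)\dn$, \ $\neg\bot\dn$, \ and
  $(MN)\dn\supset(M\dn\wedge N\dn)$.
\item[H3] $N\dn\supset\bigl(C[(\lambda x.M)N/z]\dn\leftrightarrow
  C[M[N/x]/z]\dn\bigr)$.
\item[H4] From
  $A\supset\bigl(h(Mx)\dn\leftrightarrow h(Nx)\dn\bigr)$ infer
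  \[A\supset\bigl((M\dn\wedge N\dn)\supset
     ((KM)\dn\leftrightarrow(KN)\dn)\bigr),\]
  where $h$ and $K$ have result type $\upsilon$, and the variables $h$
  and $x$ are not free in $A$, $K$, $M$, or $N$.
\end{itemize}

We claim that a formula $A_0$ valid in all typed models is provable.
Suppose not, so that $\neg A_0$ is consistent.  For each suitably typed
triple $K,M,N$ in turn, choose fresh $h$ and $x$ and add the formula
\[\bigl(h(Mx)\dn\leftrightarrow h(Nx)\dn\bigr)\supset
  \bigl((M\dn\wedge N\dn)\supset
  ((KM)\dn\leftrightarrow(KN)\dn)\bigr).\]
This preserves consistency.  For if the conjunction $A$ of the earlier
formulas refuted the new one, then $A$ would imply its antecedent and
refute its consequent, and H4 would give $\neg A$.  Extend the result to
a maximal consistent set $\Gamma$.

Call $M$ \emph{present} if $M\dn\in\Gamma$.  Identify present terms $M$
and $N$ of type $\alpha$ if, for every $K$ of type $(\upsilon\alpha)$,
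the term $KM$ is present iff $KN$ is.  By H2 and H3, for present $M$ the
term $C[M/z]$ is present iff $(\lambda z.(C;I))M$ is.  Hence application
is a well-defined partial operation on the classes.  It is extensional
because of the added formulas.  By H2 and H3, substitution of present
terms gives a valuation satisfying (a)--(d).  We thus obtain a typed
model.  When each variable is assigned its own class, the true formulas
are those in $\Gamma$.  So $A_0$ is false, which proves the claim.

Now take a variable $\nu$ of type $(\upsilon(\upsilon\upsilon))$, and
translate formulas into terms:
\[(M\dn)^\dagger=M;I,\qquad
  (A\wedge B)^\dagger=(A^\dagger;B^\dagger);I,\qquad
  (\neg A)^\dagger=\nu\thunk{A^\dagger};I.\]
Let $E(A)$ be the equation
\[\nu\thunk{\bot};(\neg\neg A)^\dagger\ \simeq\ \nu\thunk{\bot};I.\]
It is true if $\nu\thunk{\bot}$ is undefined, and also if both
$\nu\thunk{\bot}$ and $\nu\thunk{I}$ are defined.  In the remaining case
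$\nu$ is a negation, and $E(A)$ is true iff $A$ is.  This holds even if
$\nu$ occurs in the atoms of $A$.

Turn H1--H4 into typed rules as follows.  Replace each formula letter by
an atom $Z(\nu)\dn$, write the term letters as metavariables, and apply
$E$ to the premises and conclusions.  These rules preserve validity in
general models of {\qzerou}.  This is seen by fixing a negation as the
value of $\nu$, and for H4 by using the functions in~(1).  Add the rule
\[\frac{E\bigl(h\thunk{Z}\dn\leftrightarrow h\thunk{Z'}\dn\bigr)}
       {Z\simeq Z'},\]
in which $h$ and $\nu$ are fresh for $Z$ and $Z'$.  It preserves
validity in these models by (1) and~(2).  The whole set has finitely
many erasures.

Let $M\simeq N$ be a theorem of {\qzerou} without constants, and let $h$
be fresh.  By Proposition~\ref{prop:friedman} and the claim, the formula
$h\thunk{M}\dn\leftrightarrow h\thunk{N}\dn$ has a proof from H1--H4.
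Choose $\nu$ not occurring in that proof.  Every $A^\dagger$ has the
form $C;I$, so $E$ turns each step of the proof into an instance of the
corresponding rule.  The added rule then yields $M\simeq N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that no finite set of sound equational rules derives all
valid equations of the classical partial lambda calculus, with or
without types.  The equations that escape are versions of the first
axiom of {\qzero}, written without logical constants.  Thus the passage
from {\qzero} to {\qzerou} has a cost that no choice of axioms can
remove.  The pure fragment of {\qzero} follows from two schemas by
substitution of equals, while that of {\qzerou} needs infinitely many.

The calculus H1--H4 shows what is missing.  Its rule H4 applies
extensionality under hypotheses that may say that certain terms are
\emph{undefined}.  Equations can carry hypotheses of definedness, but
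Theorem~\ref{thm:main} shows that finitely many sound equational rules
cannot replace H4.  Theorem~\ref{thm:complete} recovers it by relying on
functions that {\qzerou} supplies from outside the pure fragment.

We have not determined whether the untyped calculus has a finite
complete set of rules that are merely admissible.  Nor have we treated
Moggi's classical calculus of \emph{monotonic} partial functions, since
our probes are not monotonic.

\section{Acknowledgments}

The question comes from the treatment of the rules of inference
in~\cite{Farmer08} and from the conjecture in~\cite{Moggi88}.  Several
techniques are borrowed.  Evaluation against a stack follows
Krivine~\cite{Krivine07}.  The induction in Lemma~\ref{lem:cong}, reused
in Theorem~\ref{thm:context}, is that of Milner's context
lemma~\cite{Milner77}.  Ultraproducts are a standard tool for refuting
finite axiomatizability.  Section~\ref{sec:complete} combines Henkin's
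construction~\cite{Henkin50} with a fresh-variable rule in the spirit of
Gabbay~\cite{Gabbay81}.

\end{document}
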